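# Eavesdroppers Whose Help Is Never Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** If Eve announces her part of a finite source $p_{XYZ}$, Alice and Bob can distill secret key at rate $I(X:Y|Z)$. We fix the channel through which Eve observes $(X,Y)$, and ask when two-way public discussion reaches this rate without her help for *every* distribution of $(X,Y)$. We answer this in two settings. (i) Suppose Alice and Bob may also hold arbitrary side variables. Then a noisy channel qualifies exactly when it reports a deterministic conversation followed by a noisy observation of one party. (ii) Suppose there are no side variables and $Z=f(X,Y)$. Then $f$ qualifies exactly when its level sets are rectangles and every nonconstant subtable violates a partition-connectivity inequality. This class is strictly larger than the class of conversations, and recognizing it is coNP-complete. Both characterizations rest on a converse valid for any number of rounds. The same converse gives sources whose key rate lies strictly below the Gohari–Anantharam bound.

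## 1 Introduction

Alice, Bob and Eve observe many independent copies of $X$, $Y$ and $Z$. By talking in public, Alice and Bob try to agree on a key that Eve does not know. The optimal rate $K(X:Y\|Z)$ is at most $I(X:Y|Z)$ [1, 2], and $I(X:Y|Z)$ is the rate they obtain if Eve helps by publishing $Z$ [4]. Chitambar, Fortescue and Hsieh [5] asked for which distributions the two rates coincide. They solved the problem when communication is forbidden, and found necessary conditions when it is allowed.

Here we regard the coincidence as a property of the eavesdropper. Write
$$p(x,y,z)=p_{XY}(x,y)\,W(z|x,y),$$
so that $W$ describes how information leaks to Eve. We call $W$ *dispensable* if $K(X:Y\|Z)=I(X:Y|Z)$ for every $p_{XY}$. We call it *completely dispensable* if this remains true when Alice and Bob hold further variables that are not inputs to $W$.

Two kinds of leakage are known to behave this way. Eve may observe only one party, which is the Markov case of [1, 2]. Or she may have overheard a deterministic conversation, which Alice and Bob can simply repeat. Our question is whether there is anything else. We prove the following.

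- A channel is completely dispensable if and only if it is a deterministic conversation followed by a noisy observation of one party (Theorem 2).
- A function $Z=f(X,Y)$ is dispensable if and only if its level sets are rectangles and every nonconstant subtable has a *loose partition*, which is a counting condition (Theorem 3). Some of these functions are not conversations. Our protocol for them uses randomized announcements tuned to the source.
- Deciding from its table whether a function is dispensable is coNP-complete (Theorem 4).
- Both converses come from one necessary condition on individual distributions (Theorem 1). It rules out sources that pass the tests of [5] and for which the Gohari–Anantharam bound [7] equals $I(X:Y|Z)$.

The last point explains why a new converse is needed. Abin and Gohari [8] describe the bound of [7] as the best known, and knew of no source for which it is loose. The less-noisy comparison used in the recent construction of bound information [9] also follows from it. As we show in Section 4.4, this bound cannot refute any function whose level sets are rectangles.

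The closest earlier question is in [8, Theorem 4], which determines the functions for which the bound of [7] always equals $I(X:Y)$. Lossless public announcements appear in [5, 6]. Our decomposable channels extend the decomposable functions of Kushilevitz and Beaver [10], which characterize private computation; see also [11, 12]. In that problem the parties are required to compute $f$. Here they need not learn anything about $Z$, and Theorem 3 shows that the answer is different.

Section 2 fixes definitions, and Section 3 treats channels as tables. Section 4 contains the main results, with one lemma deferred to the appendix. Section 5 states what remains open.

## 2 Definitions

All alphabets are finite. A protocol on $n$ copies produces a transcript $M=(M_1,\dots,M_r)$, where $r$ may grow with $n$. Alice speaks at odd times and Bob at even times, and both may use local randomness. Thus
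$$\Pr[M=m\,|\,x^n,y^n,z^n]=\alpha_m(x^n)\,\beta_m(y^n). \tag{1}$$
Alice and Bob then compute keys $K_1,K_2\in\mathcal K$. The rate $K(X:Y\|Z)$ is the largest value of $\liminf\frac1n\log|\mathcal K|$ subject to
$$\Pr[K_1\ne K_2]\to0,\qquad \log|\mathcal K|-H(K_1|Z^nM)\to0.$$
It satisfies $K(X:Y\|Z)\le I(X:Y|\overline Z)$ whenever $XY-Z-\overline Z$ is a Markov chain [3]. A distribution is *attaining* if $K(X:Y\|Z)=I(X:Y|Z)$.

So $W$ is dispensable if every $p_{XY}W$ is attaining. It is completely dispensable if
$$K(X\tilde X:Y\tilde Y\|Z)=I(X\tilde X:Y\tilde Y|Z)$$
for every finite distribution of the form $p(x,\tilde x,y,\tilde y)\,W(z|x,y)$.

The support of $p_{XY}$ is a bipartite graph, and its connected components are called *blocks*. Let $J$ be the block containing $(X,Y)$; this is the Gács–Körner common variable. Call $p_{XY|Z=z}$ the *slice* at $z$, and let $B$ be the block of the slice at $Z$ that contains $(X,Y)$. These are $J_{XY}$ and $J_{XY|Z}$ in [5]. The variable $B$ is a function of $(X,Z)$ and of $(Y,Z)$. The variable $J$ is a function of $X$, of $Y$, and of $(Z,B)$.

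Following [5], a distribution is *uniform block* if $H(B|ZJ)=0$. Equivalently, different blocks of one slice never lie in the same block of $p_{XY}$.

All our protocols are built from two standard facts.

**Lemma 1.**
*(a) If $Y-X-Z$, then $p_{XYZ}$ is attaining.*
*(b) Suppose $U-X-YZ$ and $U-Z-Y$. If every $p_{XYZ|U=u}$ is attaining, then so is $p_{XYZ}$.*
*The same statements hold with Alice and Bob exchanged.*

*Proof.* Part (a) is in [1, 2]. For (b), Alice announces $U$ for each copy, and the copies are grouped by its value. This achieves the rate $I(X:Y|ZU)=I(X:Y|Z)-I(U:Y|Z)=I(X:Y|Z)$. ∎

Conditioning on such a $U$ does not change Eve's channel.

## 3 Eavesdropping Channels as Tables

Picture $W$ as a table whose entry in row $x$ and column $y$ is the distribution $W_{xy}=W(\cdot|x,y)$. Both kinds of dispensability pass to subtables $S\times T$. When discussing a subtable, we ignore outputs that never occur in it.

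A table is *one-sided* if its entries depend only on the row, or only on the column. A *cut* divides the rows, or the columns, into two nonempty parts so that no output is possible in both parts. A table is *decomposable* if it is one-sided or has a cut into two decomposable tables.

The successive cuts form a deterministic conversation whose transcript can be read from $Z$. Given that transcript, $Z$ is a noisy observation of one party.

**Proposition 1.** *If $W$ is dispensable, then the cells in which an output $z$ is possible form a rectangle $S_z\times T_z$, and $W$ is one-sided on this rectangle.*

*Proof.* For uniform $p_{XY}$ the key rate is at most $I(X:Y)=0$, so $I(X:Y|Z)=0$. Hence each matrix $W_z=W(z|\cdot,\cdot)$ has rank one, and its support is a rectangle.

Restrict all matrices to a $2\times2$ subtable of $S_z\times T_z$. Suppose that
$$V=W_z+\sum_{u\ne z}\theta_uW_u$$
is nonsingular for some $\theta_u\in[0,1]$. Take $p_{XY}(x,y)\propto1/V(x,y)$ on the subtable, and form $\overline Z$ by changing $u$ to $z$ with probability $\theta_u$.

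The slice at $Z=z$ is proportional to the entrywise ratio $W_z/V$, so it is correlated. The slice at $\overline Z=z$ is uniform. The other slices are unchanged and do not gain weight. Thus $I(X:Y|\overline Z)<I(X:Y|Z)$, contradicting dispensability.

The determinant is a homogeneous polynomial, so it must vanish on the whole span of the $W_u$. This span contains the all-ones matrix $\mathbf 1$. For $V$ in the span, the equations $\det V=\det(V+\mathbf 1)=\det(V-V_{11}\mathbf 1)=0$ give
$$V_{11}+V_{22}=V_{12}+V_{21},\qquad (V_{12}-V_{11})(V_{21}-V_{11})=0.$$
One of the two linear factors vanishes on the whole span. Hence every $2\times2$ subtable of $S_z\times T_z$ is one-sided.

It follows that if two rows of the rectangle differ, both are constant. The same holds for columns. Two different constant columns cannot cross a constant row, so the rectangle is one-sided. ∎

Together with Lemma 1(a), this settles channels without zeros.

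**Corollary 1.** *A channel with all $W(z|x,y)>0$ is dispensable if and only if it is one-sided.*

## 4 Results

### 4.1 A Converse for Two-Way Communication

Discard letters of probability zero. We call $p_{XYZ}$ *rigid* if it has the following two properties.

- **(R1)** The only real functions $a$ with $\mathbb E[a(X)|B,Z]=\mathbb E[a(X)|Z]$ are the constants. The same holds for functions $b(Y)$.
- **(R2)** For each $x$, the vectors $p_{Z|x,y}$ with $p(x,y)>0$ are linearly independent. The same holds for each $y$.

Informally, (R1) says that any informative announcement about one copy tells Eve something about $B$. Condition (R2) says that neither party can learn about the other's letter without learning about $Z$.

**Theorem 1.** *A rigid distribution that is attaining is uniform block.*

The main task is to show that an optimal conversation, however long, tells each party only $o(n)$ bits about $Z^n$. We use the conditionally independent copy of Kaced, Romashchenko and Vereshchagin [13], the single-letterization of approximate Markov constraints of Tyagi and Watanabe [14], and a pigeonhole step as in correlation rounding [15].

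We first state the single-copy estimate. Let $q=p_Z\,p_{X|Z}\,p_{Y|Z}$. Consider a random triple $F=(X,Y',Z)$ with values in the support of $q$. Write $B$ and $B'$ for the blocks computed from $(X,Z)$ and from $(Y',Z)$. For any sequence $N=(N_1,\dots,N_r)$ jointly distributed with $F$, put
$$\Lambda(F,N)=\sum_{t\text{ odd}}I(N_t:F|XN^{<t})+\sum_{t\text{ even}}I(N_t:F|Y'N^{<t}).$$
This vanishes when $N$ is a conversation between $X$ and $Y'$. By the chain rule,
$$\Lambda(F,N)=I(N:F|X)+\sum_{t\text{ even}}\big[I(N_t:X|N^{<t})-I(N_t:Y'|N^{<t})\big]. \tag{2}$$

**Lemma 2.** *If $p$ satisfies (R1), there is a constant $C$, depending only on $p$, such that all such $F$ and $N$ satisfy*
$$I(N:F)\le C\big[D(P_F\|q)+\Lambda(F,N)+I(N:B|Z)+I(N:B'|Z)\big].$$

The proof is in the appendix. Note that $C$ does not depend on $r$.

*Proof of Theorem 1.* Take protocols achieving the rate $I(X:Y|Z)$. We may assume that Alice first announces a uniformly random ordering of the copies. Entropies conditioned on $M$ are then invariant under permutations of the copies.

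Define the loss $c=nI(X:Y|Z)-I(X^n:Y^n|Z^nM)$. Expanding one message at a time gives
$$c=\sum_{t\text{ odd}}I(M_t:Y^n|Z^nM^{<t})+\sum_{t\text{ even}}I(M_t:X^n|Z^nM^{<t})\ \ge\ I(M:B^n|Z^n). \tag{3}$$
Also,
$$\begin{aligned}nI(X:Y|Z)-c&=I(K_1:Y^n|Z^nM)+I(X^n:Y^n|Z^nMK_1)\\&\ge I(K_1:K_2|Z^nM)+H(B^n|Z^nMK_1).\end{aligned}$$
By secrecy and Fano's inequality, $I(K_1:K_2|Z^nM)\ge(1-o(1))\log|\mathcal K|-O(1)$. Hence $\log|\mathcal K|=O(n)$, and
$$c=o(n),\qquad H(B^n|Z^nMK_1)=o(n),\qquad H(K_1|K_2)=o(n). \tag{4}$$

**Step 1: Comparison with a source that has no key.** Let $Y'^n$ be a copy of $Y^n$ drawn independently given $(Z^n,M)$. Let $P'$ be the law of $(X^n,Y'^n,Z^n,M)$. Let $Q=q^n\alpha_m\beta_m$ be the law obtained by running the protocol on the source $q^n$. On the support of $P'$,
$$\log\frac{P'}{Q}=\log\frac{P(m|x^n,z^n)\,P(m|y^n,z^n)}{P(m|z^n)\,\alpha_m(x^n)\,\beta_m(y^n)}.$$
No factor involves both $x^n$ and $y^n$, so the expectation may be computed under the true law. By (1), it equals $I(M:X^n|Z^n)-I(M:X^n|Y^nZ^n)=c$. Thus
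$$D(P'\|Q)=c. \tag{5}$$

**Step 2: Choosing a window.** Let $d=\lceil c\rceil+1$, and let $L$ be the largest integer with $dL^L\le n$. Then $L\to\infty$.

By symmetry, $H(X_i|X^{<i}Z^nM)$ and $H(Y_i|Y^{<i}Z^nM)$ are nonincreasing in $i$, and they are bounded. So on one of the $L$ intervals $[dL^s,dL^{s+1}]$, $0\le s<L$, both vary by $O(1/L)$. Call this interval $[j,k]$. Then $c\le j=o(k)$.

For $j\le i\le k$, symmetry gives
$$H(B_i|X^{<j}Z^nM)-H(B_i|X^{<i}Z^nM)\le I(X_i:X_j^{i-1}|X^{<j}Z^nM)=O(1/L).$$
By (3),
$$\sum_{i=j}^kH(B_i|X^{<j}Z^nM)\ge(k-j)H(B|Z)-c-j\log|\mathcal X|.$$
The same argument applies to Bob, for whom we reverse the order of the first $k$ copies. Therefore
$$\begin{aligned}\sum_{i\le k}H(B_i|X^{<i}Z^nM)&\ge kH(B|Z)-o(k),\\ \sum_{i\le k}H(B_i|Y_{i+1}^kZ^nM)&\ge kH(B|Z)-o(k).\end{aligned} \tag{6}$$

**Step 3: Reduction to one copy.** For $i\le k$ put
$$F_i=(X_i,Y_i',Z_i),\qquad U_i=(Z^{>k},X^{<i},Y'_{i+1},\dots,Y'_k),$$
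and let $N^{(i)}=((U_i,M_1),M_2,\dots,M_r)$. Write
$$h=H(q)-H(X)=H(Z|X)+H(Y|Z),\qquad \delta_i=D(P_{F_i}\|q)+\Lambda(F_i,N^{(i)}).$$
The pairs $(X_i,Z_i)$ and $(Y'_i,Z_i)$ have the same laws as under $q$. Hence $\mathbb E[-\log q(F_i)]=H(q)$, and (2) gives
$$\delta_i=h-H(F_i|X_iU_iM)+\sum_{t\text{ even}}\big[I(M_t:X_i|U_iM^{<t})-I(M_t:Y_i'|U_iM^{<t})\big]. \tag{7}$$

Under $Q$, given $Z^{>k}$, the letters outside the window are independent local randomness. So under $Q$, the transcript is a conversation between $X^k$ and $Y'^k$ with public randomness $Z^{>k}$. Marginalize (5) to $(F^k,Z^{>k},M)$ and apply the chain rule for divergence. This gives
$$c\ge kH(q)-H(F^k|Z^{>k})+\Lambda(F^k,M\,|\,Z^{>k}),$$
where every term of $\Lambda$ is also conditioned on $Z^{>k}$. By (2), this says
$$c\ge kh-H(F^k|X^kZ^{>k}M)+\sum_{t\text{ even}}\big[I(M_t:X^k|Z^{>k}M^{<t})-I(M_t:Y'^k|Z^{>k}M^{<t})\big]. \tag{8}$$

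For any variable $V$, the Csiszár sum identity [14, Eq. (4)] reads
$$H(X^k|Z^{>k}V)-H(Y'^k|Z^{>k}V)=\sum_{i\le k}\big[H(X_i|U_iV)-H(Y'_i|U_iV)\big].$$
Taking $V=M^{<t}$ and $V=M^{\le t}$ shows that the sums over $t$ in (7) add up, over $i$, to the sum in (8). Thus
$$\sum_{i\le k}\delta_i+\Big[\sum_{i\le k}H(F_i|X_iU_iM)-H(F^k|X^kZ^{>k}M)\Big]\le c. \tag{9}$$
The bracket is nonnegative, by the chain rule in decreasing order of $i$. So $\sum_i\delta_i\le c$.

Since $X^n$ and $Y'^n$ are independent given $(Z^n,M)$,
$$H(B_i|Z_iU_iM)\ge H(B_i|X^{<i}Z^nM),\qquad H(B'_i|Z_iU_iM)\ge H(B_i|Y_{i+1}^kZ^nM).$$
Now (6) and Lemma 2 yield
$$\sum_{i\le k}I(U_iM:F_i)=o(k). \tag{10}$$

**Step 4: The parties learn little about $Z^n$.** We have $H(F_i|X_iU_iM)\ge h-\delta_i-I(U_iM:F_i)$. By (9) and (10), it follows that $H(F^k|X^kZ^{>k}M)\ge kh-o(k)$. This entropy is at most $H(Z^k|X^kZ^{>k}M)+kH(Y|Z)$. Hence
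$$H(Z^k|X^kZ^{>k}M)\ge kH(Z|X)-o(k).$$

The marginal $Q(x^n,z^n,m)$ equals $p^n(x^n,z^n)\alpha_m(x^n)$ times a function of $(m,z^n)$. So under $Q$, the variables $Z^k$ and $X^{>k}$ are independent given $(X^k,Z^{>k},M)$. A conditional mutual information is at most the divergence from any law with that conditional independence. By (5), $I(Z^k:X^{>k}|X^kZ^{>k}M)\le c$. Therefore
$$I(M:Z^k|X^nZ^{>k})=o(k).$$

Now divide all copies into $\lceil n/k\rceil$ groups of size at most $k$, and expand $I(M:Z^n|X^n)$ group by group. The $Z_i$ are independent given $X^n$, so conditioning a term on all other groups can only increase it. By symmetry and the chain rule, each term is then at most $I(M:Z^k|X^nZ^{>k})$. The same reasoning applies to Bob. Thus
$$I(M:Z^n|X^n)+I(M:Z^n|Y^n)=o(n).$$

Let $\Pi=(M,K_1)$. We have $I(K_1:Z^n|X^nM)=0$ and $I(K_1:Z^n|Y^nM)\le H(K_1|K_2)$. By (4),
$$I(\Pi:Z^n|X^n)+I(\Pi:Z^n|Y^n)=o(n). \tag{11}$$

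**Step 5: Only the common variable remains.** This is an approximate double Markov argument; compare [16]. For a distribution $\nu$ on the support of $p_{XY}$, extended by the channel $p_{Z|XY}$, define the continuous functions
$$\begin{aligned}\phi(\nu)&=\sum_x\nu(x)D(\nu_{Z|x}\|p_{Z|x})+\sum_y\nu(y)D(\nu_{Z|y}\|p_{Z|y}),\\ \psi(\nu)&=\sum_{\ell}\nu(J=\ell)\,D(\nu_{XY|J=\ell}\|p_{XY|J=\ell}).\end{aligned}$$
If $\phi(\nu)=0$, then (R2) makes $\nu/p_{XY}$ constant along every row and column of the support. It is then constant on blocks, so $\psi(\nu)=0$. By compactness, for every $\eta>0$ there is a $C_\eta$ with $\psi\le\eta+C_\eta\phi$. Averaging over posteriors shows that whenever $V-XY-Z$,
$$I(V:XYZ|J)\le\eta+C_\eta\big[I(V:Z|X)+I(V:Z|Y)\big]. \tag{12}$$

Put $G_i=(Z_i,B_i)$ and $V_i=(\Pi,G^{<i},J^{>i})$. Then $V_i-X_iY_i-Z_i$. Moreover $I(V_i:Z_i|X_i)\le I(\Pi:Z_i|X^nZ^{<i})$, and likewise for Bob. By (11) and (12),
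$$I(\Pi:G^n|J^n)=\sum_iI(V_i:G_i|J_i)=o(n).$$
Finally, by (4),
$$nH(B|ZJ)\le H(B^n|Z^n\Pi)+I(\Pi:G^n|J^n)=o(n).$$
Hence $H(B|ZJ)=0$. ∎

### 4.2 Noisy Channels with Side Variables

**Theorem 2.** *A channel is completely dispensable if and only if it is decomposable.*

*Proof.* **Achievability.** At a cut, the relevant party announces which part holds its letter. The announcement is a function of $Z$, so Lemma 1(b) applies. At a one-sided table, Lemma 1(a) applies. Neither step is affected by side variables.

**Converse.** By induction, it suffices to show that a completely dispensable table without cuts is one-sided. We first prove the following for every output $z$ of such a table.

> (∗) The rows in $S_z$ agree in every column outside $T_z$. The columns in $T_z$ agree in every row outside $S_z$.

By symmetry, consider the first assertion. Suppose that $x,x'\in S_z$, $y'\notin T_z$ and $W_{xy'}\ne W_{x'y'}$. Choose $y\in T_z$.

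Side variables allow us to use many copies of each row and column. Build a bipartite graph as the disjoint union of the following paths, using fresh copies for all vertices:

1. one edge for every cell;
2. one two-edge path for every pair of cells that share a row or column and have different entries;
3. one four-edge path whose vertices are copies of $y,x,y',x',y$, in this order.

Let the source be uniform on the edges. Every vertex has degree at most two, and adjacent edges carry different probability vectors. So (R2) holds.

To check (R1), suppose $\mathbb E[a|B,Z]=\lambda(Z)$, where $a$ is a function of Alice's vertex. If $S_u$ meets $S_{u'}$, then both outputs occur on a path of type 1 or 2 that has only one Alice vertex. The value of $a$ at that vertex equals both $\lambda(u)$ and $\lambda(u')$. Since there is no cut, $\lambda$ is constant. Subtracting a constant from $a$, we may take $\lambda=0$.

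Now $a$ has mean zero on every block of every slice. It therefore vanishes on paths with one Alice vertex. On a two-edge path with two Alice vertices, it vanishes by linear independence. On the four-edge path, the first and last edges are separate blocks of slice $z$, so $a$ vanishes at both Alice vertices.

The same argument handles a function $b$ of Bob's vertex, except at the middle vertex of the four-edge path. Once $b$ vanishes everywhere else, any block containing that vertex forces it to vanish there too. So the source is rigid.

The four-edge path joins two blocks of slice $z$, so the source is not uniform block. By Theorem 1 it is not attaining. This contradiction proves (∗).

By (∗) and Proposition 1, for every output $z$, either all rows in $S_z$ are identical or all columns in $T_z$ are identical. Suppose the table is not one-sided. As there is no cut, some $S_z$ contains two different rows. The columns in $T_z$ are then identical, so $T_z$ does not contain every column.

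Again there is no cut, so some $T_u$ contains both a column in $T_z$ and a column outside $T_z$. These two columns differ in every row of $S_z$. By (∗), $S_z\subseteq S_u$. Thus $S_u$ contains different rows and $T_u$ contains different columns, a contradiction. ∎

### 4.3 Functions without Side Variables

Now let $Z=f(X,Y)$, and suppose the level sets of $f$ are rectangles. Within a subtable $S\times T$, write them as $S_z\times T_z$. A partition $\mathcal P$ of $S$ *splits* $z$ if $S_z$ meets more than one part. The partition is *loose* if
$$\sum_{z\text{ split by }\mathcal P}(|T_z|-1)\le|\mathcal P|-2. \tag{13}$$
Loose partitions of the columns are defined symmetrically. Every cut is loose. The new possibility is a partition with many parts that splits only narrow rectangles.

A *web* is a set of cells with two properties. First, cells of equal value never share a row or a column. Second, let $R_z$ and $C_z$ be the rows and columns of its cells of value $z$. Then the sets $R_z$ form a connected hypergraph on the rows used, and the sets $C_z$ form a connected hypergraph on the columns used.

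**Theorem 3.** *For a function $f$ on $\mathcal X\times\mathcal Y$, the following are equivalent.*

*(a) $f$ is dispensable.*

*(b) The level sets of $f$ are rectangles, and no web contains two different values.*

*(c) The level sets of $f$ are rectangles, and every nonconstant subtable has a loose partition of its rows or of its columns.*

We use a theorem of Frank, Király and Kriesell, which builds on work of Lovász.

**Lemma 3** ([17])**.** *Consider a hypergraph on $S$, with repeated hyperedges allowed. Suppose that for every partition $\mathcal P$ of $S$, at least $|\mathcal P|-1$ hyperedges meet more than one part. Then one can select $|S|-1$ hyperedges, and a pair of vertices in each, so that the pairs form a spanning tree of $S$.*

*Proof of Theorem 3.* **(c) ⇒ (a).** We show by induction on $|S|+|T|$ that every source supported in $S\times T$ is attaining. If $f$ is constant there, use Lemma 1(a). Otherwise take a loose partition $\mathcal P$, say of the rows.

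Consider functions $a:S\to\mathbb R$ that are constant on each part. For each $z$, require $\mathbb E[a(X)|Y=y,Z=z]$ to be the same for all $y$ with $p(y,z)>0$. This is automatic if $z$ is not split. Otherwise it imposes at most $|T_z|-1$ linear equations.

By (13), the solution space has dimension at least two. It contains the constants, so it contains a function with minimum $0$ and maximum $1$. Alice announces a bit $U$ with $\Pr[U=1|x]=a(x)$. Then $U-Z-Y$, and either outcome excludes a row. Lemma 1(b) completes the induction.

**(b) ⇒ (c).** Suppose a nonconstant subtable $S\times T$ has no loose partition. Apply Lemma 3 with $|T_z|-1$ copies of each $S_z$. This gives a spanning tree of $S$ in which $j_z\le|T_z|-1$ edges are assigned to $z$.

Treat the values with $j_z\ge1$ one at a time. Deleting the edges of $z$ leaves $j_z+1$ components, each meeting $S_z$. Choose one row of $S_z$ in each component, and reconnect the tree by a star on these rows.

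At the end we have sets $R_z\subseteq S_z$, with $|R_z|\le|T_z|$, that connect $S$. Similarly we obtain sets $C_z\subseteq T_z$, with $|C_z|\le|S_z|$, that connect $T$. Enlarge both sets to size $\min(|S_z|,|T_z|)$ and match them by any bijection. The result is a web using all of $S$ and $T$. If it had only one value $z$, then $S\times T=R_z\times C_z$ would be constant. So it has two values.

**(a) ⇒ (b).** The level sets are rectangles by Proposition 1. Suppose a web has two values, and let $S$ and $T$ be its rows and columns.

We claim that any cell $(x,y)\in S\times T$, of value $u$ say, can be brought into a web on the same rows and columns by changing only cells of value $u$. If $u$ is unused, simply add the cell. Otherwise delete the hyperedge $R_u$. Every remaining component meets $R_u$. If $x\notin R_u$, we can therefore substitute $x$ for a member of $R_u$ in the same component, and restoring the hyperedge reconnects $S$. Do the same for $y$ and $C_u$, and choose a bijection matching $x$ with $y$. All its cells have value $u$, because the level set is a rectangle. This proves the claim.

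Since $f$ is nonconstant on $S\times T$, we may assume by symmetry that two rows of this subtable differ. By connectivity, some $R_z$ contains rows $x_1,x_2$ with $f(x_1,y)\ne f(x_2,y)$ for some $y\in T$. Neither value is $z$, since otherwise both would be. Applying the claim twice, we obtain a web that contains $(x_1,y)$ and $(x_2,y)$ and still has $x_1,x_2\in R_z$.

Take the uniform distribution on this web. Its cells in any row or column have distinct values, which gives (R2). The blocks of each slice are single cells. So a function as in (R1) is constant on each $R_u$, or on each $C_u$, and connectivity makes it constant. The source is therefore rigid.

Column $y$ joins the two cells of value $z$ in rows $x_1$ and $x_2$. Hence the source is not uniform block. By Theorem 1 it is not attaining. ∎

### 4.4 Complexity and Examples

Decomposability can be tested in polynomial time by making cuts greedily, since it passes to subtables. Theorem 3 admits no such test unless P = NP.

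**Theorem 4.** *Deciding whether a function, given by its table, is dispensable is coNP-complete.*

*Proof.* By Theorem 3, a non-rectangular level set or a web with two values certifies failure. So the problem is in coNP.

Let $G$ be a graph on $\{1,\dots,m\}$ in which consecutive numbers are never adjacent. Define a table $f_G$ whose rows are the vertices and edges of $G$, and whose columns are $0,\dots,m$. Let $S_i$ consist of the vertex $i$ and its incident edges. Place the value $i$ on $S_i\times\{i-1,i\}$. These rectangles are disjoint. Give every other cell a value of its own.

We claim that $f_G$ has a web with two values if and only if some interval of at least two vertices induces a subgraph of $G$ with a Hamiltonian path.

Given such a web, let $\mathcal I$ be the set of values that it uses twice. Only these values contribute to connectivity. If $|\mathcal I|\le1$, the web lies in one level set, so $|\mathcal I|\ge2$. Connectivity of the columns makes $\mathcal I$ an interval. Two pairs $R_i$ and $R_j$ can meet only in the edge $ij$. Their intersection graph is thus a connected spanning subgraph of $G[\mathcal I]$ with maximum degree at most two, and it has a Hamiltonian path.

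Conversely, given the path, let $R_i$ consist of the path edges at $i$, adding the row $i$ when $i$ is an endpoint. Match $R_i$ with $\{i-1,i\}$. This is a web, which proves the claim.

It is NP-complete to decide whether a bipartite graph has a Hamiltonian path between given vertices $s$ and $t$ [18]. Let its classes be $A_1$ and $A_2$. We may assume $t\in A_1$ and $s\in A_2$, attaching a pendant endpoint if necessary. Form $G$ by attaching new paths $s\,u_1v_1$ and $t\,u_2v_2$, and number the vertices in the order
$$u_1,\ A_1,\ v_1,\ v_2,\ A_2,\ u_2.$$
Consecutive vertices are not adjacent.

A connected interval with at least two vertices contains $v_1$ or $v_2$, say $v_1$. It then contains $u_1$, and hence $t$. It must contain a neighbour of $t$, hence $v_2$, and hence $u_2$. So it is all of $G$. Thus $f_G$ fails to be dispensable exactly when the original graph has a Hamiltonian path from $s$ to $t$. ∎

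The following are subtables of functions $f_G$. Each dot stands for a value used nowhere else. Neither table has a cut, so neither is completely dispensable.

$$
\text{(a)}\ \begin{array}{|cccccc|}\hline
1&1&3&3&\cdot&\cdot\\
1&1&\cdot&4&4&\cdot\\
1&1&\cdot&\cdot&5&5\\
\cdot&2&2&\cdot&5&5\\
\cdot&2&2&\cdot&\cdot&\cdot\\
\cdot&\cdot&3&3&\cdot&\cdot\\
\cdot&\cdot&\cdot&4&4&\cdot\\\hline
\end{array}
\qquad\qquad
\text{(b)}\ \begin{array}{|ccccc|}\hline
\cdot&\cdot&3&[3]&\cdot\\
{[1]}&1&[3]&3&\cdot\\
1&[1]&[\cdot]&[4]&4\\
\cdot&[2]&2&4&[4]\\
\cdot&2&[2]&\cdot&\cdot\\\hline
\end{array}
$$

**Example** (A dispensable function that is not a conversation)**.** Table (a) comes from the tree with edges $13,14,15,25$. Its only connected interval with at least two vertices is the whole tree, which has three leaves. So the table is dispensable. The partition into single rows is loose: Alice has seven numbers $a(x)$ to choose and at most five equations to satisfy.

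**Example** (A source below the Gohari–Anantharam bound)**.** The nine bracketed cells of table (b) form a web, and the middle column joins its two cells of value $1$. By Theorem 1, the uniform distribution on these cells has
$$K(X:Y\|Z)<I(X:Y|Z)=8/9.$$

This source passes the necessary conditions of [5, Theorems 2 and 3]. Those conditions can only be violated by a cell of positive probability that lies in a row and a column of slice $z$ but not in the slice itself. Rectangular level sets have no such cell.

The bound of [7], as written in [8], is
$$\Psi=\inf_{\overline Z}\Big\{I(X:Y|\overline Z)+\max_{UV-XY-\overline ZZ}\big[I(U:\overline Z|V)-I(U:Z|V)\big]\Big\},$$
where $\overline Z$ is now arbitrary. Suppose $Z=f(X,Y)$ has rectangular level sets. Then [13, Theorem 3] gives $H(Z|X\overline Z)+H(Z|Y\overline Z)\le H(Z|\overline Z)$, which is equivalent to $I(X:Y|Z\overline Z)\le I(X:Y|\overline Z)$. Choosing $U=XY$ and $V=Z$ shows that the expression in braces is at least
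$$I(X:Y|Z\overline Z)+I(XY:\overline Z|Z)\ge I(X:Y|Z).$$
The choice $\overline Z=Z$ gives the reverse inequality. So $\Psi=I(X:Y|Z)$ for every such source. In particular, $K(X:Y\|Z)<\Psi$ in this example.

## 5 Conclusion

When side variables are allowed, conversations and one-sided observations account for every eavesdropper whose help is never needed. On fixed alphabets there are further deterministic eavesdroppers with this property, because a narrow rectangle imposes few constraints on a randomized announcement. Inequality (13) describes this effect exactly.

We have not classified all noisy channels without side variables. For them, decomposability is sufficient and the conclusion of Proposition 1 is necessary. Corollary 1 and Theorem 3 settle the positive and the deterministic cases. Also, Theorem 1 establishes a strict gap but does not determine its size, so the exact key rate of the nine-cell source remains open.

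## 6 Appendix

### 6.1 Proof of Lemma 2

We stop the sequence when the posterior first moves appreciably, in the spirit of the frontier arguments of [11]. Let $\Omega$ be the support of $q$. All norms are Euclidean.

For a strictly positive distribution $\pi$ on $\Omega$, define a linear map on signed measures $v$ by
$$\mathcal L_\pi v=\big(v-v_X\,\pi_{F|X},\ \ v_{BZ}-v_Z\,\pi_{B|Z}\big),$$
where subscripts on $v$ denote marginals. Note that $\mathcal L_\pi\pi=0$.

If $\mathcal L_qv=0$, then $v=a(x)q$ for a function $a$ with $\mathbb E[a|B,Z]=\mathbb E[a|Z]$. These expectations are the same under $p$ and $q$, so $a$ is constant by (R1). Hence $\mathcal L_q$ is injective on measures of total mass zero. By continuity, there are $\rho,\kappa\in(0,1]$ such that every distribution $\pi$ with $\|\pi-q\|\le\rho$ is strictly positive and satisfies
$$\|\mathcal L_\pi v\|\ge\kappa\|v\|\qquad\text{for all $v$ of total mass zero.}$$
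Choose $\rho$ and $\kappa$ so that this also holds with $(Y',B')$ in place of $(X,B)$.

Let $\pi_t$ be the posterior law of $F$ given $N^{\le t}$. This is a martingale with $\pi_0=P_F$. Let $\tau$ be the first $t\ge0$ with $\|\pi_t-q\|>\rho$, or $r$ if there is none. For odd $t$, Pinsker's inequality gives
$$\begin{aligned}I(N_t:F|XN^{<t})+I(N_t:B|ZN^{<t})&\ge\tfrac12\,\mathbb E\big[\|\mathcal L_{\pi_{t-1}}\pi_t\|^2;\ t\le\tau\big]\\&\ge\tfrac{\kappa^2}2\,\mathbb E\big[\|\pi_t-\pi_{t-1}\|^2;\ t\le\tau\big].\end{aligned}$$
For even $t$, the same holds with $(Y',B')$.

Let $\gamma$ be the bracket in the statement of the lemma. Martingale increments are orthogonal, and $\|\pi_0-q\|^2\le2D(P_F\|q)$. Therefore
$$\mathbb E\|\pi_\tau-q\|^2=\|\pi_0-q\|^2+\sum_t\mathbb E\big[\|\pi_t-\pi_{t-1}\|^2;\ t\le\tau\big]\le2\kappa^{-2}\gamma.$$
Either $\tau=r$ or $\|\pi_\tau-q\|>\rho$. In both cases $\|\pi_r-q\|^2\le2\rho^{-2}\|\pi_\tau-q\|^2$. Bounding divergence by the $\chi^2$ distance, we conclude that
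$$I(N:F)\le\mathbb E\,D(\pi_r\|q)\le\frac{\log e}{\min_\Omega q}\,\mathbb E\|\pi_r-q\|^2\le\frac{4\log e}{\rho^2\kappa^2\min_\Omega q}\,\gamma.\qquad∎$$
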